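# Sharp Minimax Gaussian Classification & Clustering with Unbounded Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax excess risk of classification and clustering in a symmetric mixture of two isotropic Gaussians, with no upper bound on the separation or the dimension. For classification, we determine it up to a factor $1+o(1)$, uniformly in the separation. For clustering, the same formula gives the correct order at every separation above a constant. It also gives the correct leading constant whenever the minimax classification error tends to zero. In that regime a polynomial-time rule that sees no labels has asymptotically the same excess risk as the best supervised rule, while plain principal component analysis loses an explicit factor between $1$ and $\sqrt e$. We also determine the minimax fraction of misclustered training points up to a factor $1+o(1)$, sharpening its known exponential rate.

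## 1 Introduction

We study how the excess risk of Gaussian classification and clustering depends on the dimension $p$, the sample size $n$, and the separation $\rho$ between the two means. Li, Yi, Caramanis and Ravikumar [8, Theorems 1 and 9] proved minimax lower bounds of the orders

$$
L_{\rm cla}=e^{-\rho^2/8}\min\Big\{\frac{p}{n\rho},\rho\Big\},\qquad
L_{\rm clu}=e^{-\rho^2/8}\min\Big\{\frac{p}{n\rho^3},\rho\Big\}. \tag{1}
$$

Their upper bounds require $\rho=O(1)$ and a large enough ratio $n/p$. We remove both restrictions.

For classification, Theorem 1 replaces $L_{\rm cla}$ by an explicit quantity $\mathcal T$ that is asymptotically equal to the minimax excess risk. It follows that $L_{\rm cla}$ has the right order exactly when $\min\{\rho^2,p/n\}$ is bounded. Otherwise it is too small by a factor exponential in that minimum.

For clustering, Theorems 2 and 3 show that the minimax excess risk has order $\mathcal T$ for all $\rho\ge2$. It is asymptotic to $\mathcal T$ whenever the minimax classification error tends to zero. Theorem 4 gives the exact loss of principal component analysis (PCA), and Theorem 5 treats the error on the training points.

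Two difficulties arise at this precision. The clustering loss chooses the better labeling after seeing the true parameter, so supervised lower bounds do not transfer automatically. Also, the risks are exponentially small, so the unsupervised and supervised rules must be compared through exponential moments.

**Related Work** Ţifrea et al. [16] extended the rates (1) to semi-supervised learning, concentrating on bounded separation. Wu and Zhou [18] gave rates for estimating the mean. For fixed $\rho$ and $p/n$, Lelarge and Miolane [7] computed the limiting Bayes risks with and without labels. Normal approximations to the error of the nearest-mean rule are classical [14]. Additive approximations of this kind do not identify an exponentially small risk.

For growing separation, the general minimax results identify the exponent. Cai and Zhang [3] determine the excess risk of sparse discriminant analysis up to a factor $e^{o(\rho^2)}$. Closest to our work is Ndaoud [11]. He showed that the minimax fraction of misclustered training points is $\exp\{-(1+o(1))\gamma/2\}$, with $\gamma$ as in (2) below, and observed that labels do not improve this exponent. See [1] for spectral methods and [4] for many components. The preprint [15] goes beyond first order for a different quantity, the probability of exact recovery in its critical window (here $\gamma\approx2\log n$). Our results replace the factor $e^{o(\gamma)}$ by $1+o(1)$ at every growth rate of $\gamma$. For a new sample they retain this accuracy after the Bayes error is subtracted.

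Several of our tools are known. That Fisher's rule is Bayes for a spherical prior appears in [8, proof of Theorem 3], and such invariance arguments go back to [5]. We use exponential tilting as in [2], and the signal–noise decomposition of PCA from [10, 13]. Refining a spectral estimate by Lloyd steps follows [9, 11].

## 2 Problem Setup

### 2.1 Classification

Let $Y$ be uniform on $\{-1,1\}$ and let $X=Y\mu+Z$, where $Z\sim\mathcal N(0,I_p)$ is independent of $Y$. Put $\omega=\|\mu\|=\rho/2$. Write $\phi$ for the standard normal density and $Q$ for its upper tail.

A rule $\mathsf C:\mathbb R^p\to\{-1,1\}$ has classification error $e_\mu(\mathsf C)=\Pr[\mathsf C(X)\ne Y]$. For a unit vector $v$, the rule $\operatorname{sign}\langle v,\cdot\rangle$ has error $Q(\langle\mu,v\rangle)$. The training data are $n$ independent pairs $(X_i,Y_i)$.

### 2.2 Clustering

Here only $X_1,\dots,X_n$ are observed. Following [8], the clustering error is $\min\{e_\mu(\mathsf C),1-e_\mu(\mathsf C)\}$.

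### 2.3 Excess risk

Both errors have minimum $Q(\omega)$, and the excess risk $\mathcal E_\mu(\mathsf C)$ is the error minus $Q(\omega)$. We write $\mathcal E^*_{\rm cla}$ and $\mathcal E^*_{\rm clu}$ for

$$
\inf_{\hat{\mathsf C}}\ \sup_{\|\mu\|=\omega}\mathbb E_\mu[\mathcal E_\mu(\hat{\mathsf C})]
$$

in the two problems. The infimum includes nonlinear and randomized procedures. These are the quantities bounded below by (1).

### 2.4 Assumptions and notation

Throughout, $n\to\infty$, while $p\ge2$ and $\omega>0$ vary arbitrarily subject to the stated hypotheses. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve absolute constants, for $n$ large. The relation $\sim$ between numbers means that their ratio tends to one. Define

$$
d=p-1,\qquad N=n\omega^2+d,\qquad \gamma=\frac{n\omega^4}{N}, \tag{2}
$$

$$
\Lambda=\min_{0\le t\le n^{-1/2}}\Big\{\omega^2\frac{(1-t\sqrt n)^2}{1-t^2}-d\log(1-t^2)\Big\},\qquad
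\Gamma=\omega^2-\Lambda, \tag{3}
$$

$$
\mathcal T=Q(\sqrt\Gamma)-Q(\omega).
$$

One can read $\Lambda$ as the squared signal strength lost in learning $\mu$. Appendix A.1 shows that

$$
0\le\gamma-\Gamma\le\frac{\min\{\gamma,\Lambda\}}n,\qquad
\frac12\min\Big\{\omega^2,\frac dn\Big\}\le\Lambda\le\min\Big\{\omega^2,\frac d{n-1}\Big\}. \tag{4}
$$

## 3 Bounds for Gaussian Classification

### 3.1 Matching Lower and Upper Bounds

Let $W=n^{-1/2}\sum_iY_iX_i$. Fisher's rule is $\operatorname{sign}\langle W,\cdot\rangle$.

**Theorem 1** (Exact classification excess risk). *If $n\to\infty$ and $N\to\infty$, then*

$$
\mathcal E^*_{\rm cla}\sim\mathcal T,
$$

*and Fisher's rule is minimax. In particular, this holds uniformly over all $\rho>0$ as $n,p\to\infty$.*

The proof reduces the minimax risk to the probability that an inner product of two Gaussian vectors is negative. Tilting evaluates this probability with relative error $o(1)$, which suffices when $\Lambda\ge1$. For $\Lambda\le1$ we expand the excess risk directly.

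By (4), under the hypotheses of Theorem 1, the minimax classification error tends to zero exactly when $\gamma\to\infty$.

### 3.2 Comparison with the Earlier Bound

**Corollary 1** (Size of the improvement). *Under the hypotheses of Theorem 1,*

$$
\frac{e^{\Lambda/2}-1}{\Lambda}\lesssim\frac{\mathcal E^*_{\rm cla}}{L_{\rm cla}}\lesssim e^{\Lambda/2}.
$$

*If also $p=o(n^2)$ or $\rho^2=o(n)$, then $\mathcal T\sim Q(\sqrt\gamma)-Q(\omega)$.*

## 4 Bounds for Gaussian Clustering

### 4.1 Lower Bound

**Theorem 2** (Clustering lower bound). *Uniformly over $p\ge2$ and $\omega\ge1$,*

$$
\mathcal E^*_{\rm clu}\ge(1-o(1))\,\mathcal T.
$$

The proof rests on a lemma that limits the gain from choosing the labeling after $\mu$ is known.

**Lemma 1** (Gain from label switching). *Let $w$ be a unit vector and let $\mu=aw+\xi$, where $\xi$ is uniform on the sphere of radius $r$ in $w^\perp$ and $a^2+r^2\ge1$. The average clustering error $\tilde e$ of any fixed rule satisfies*

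$$
\tilde e\ge Q(|a|)\quad\text{if } r\le\tfrac14,\qquad\qquad
\tilde e\ge\Big(1-\sqrt{\tfrac{2r^2}{p-2}}\Big)Q(|a|)\quad\text{if }p\ge3 .
$$

Under a spherical prior, the posterior has exactly this form once we reveal the labels and the angle between $\mu$ and $W$.

### 4.2 Upper Bound

Let $v_{\rm PCA}$ be a leading unit eigenvector of $\sum_iX_iX_i^T$. Define a unit vector $\hat v$ by

$$
\hat v=v_{\rm PCA}\quad\text{if }p\le n,\qquad
\hat v\propto\sum_{i=1}^n\operatorname{sign}\langle v_{\rm PCA},X_i\rangle\,X_i\quad\text{if }p>n. \tag{5}
$$

The rule $\hat{\mathsf C}=\operatorname{sign}\langle\hat v,\cdot\rangle$ needs neither $\rho$ nor the noise level.

**Theorem 3** (Clustering upper bound). *Uniformly over $p\ge2$ and $\|\mu\|=\omega\ge1$,*

$$
\mathbb E_\mu[\mathcal E_\mu(\hat{\mathsf C})]\le\Big(1+\frac{C}{\sqrt{1+\gamma}}+o(1)\Big)\mathcal T .
$$

The proof controls the angle between $\hat v$ and the supervised direction $W$. This angle can be small even when both vectors are nearly orthogonal to $\mu$. Theorems 1–3 combine as follows.

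**Corollary 2** (Clustering matches classification). *For $\omega\ge1$ we have $\mathcal E^*_{\rm clu}\asymp\mathcal T$. If $\gamma\to\infty$, then*

$$
\mathcal E^*_{\rm clu}\sim\mathcal E^*_{\rm cla}\sim\mathcal T.
$$

For example, if $\rho\to\infty$ and $p/n\to\alpha\in(0,\infty)$, both minimax excess risks are asymptotic to $(e^{\alpha/2}-1)Q(\rho/2)$.

Corollaries 1 and 2 show that $L_{\rm clu}$ never has the right order when $\rho\to\infty$. For $p\le n$ it is too small by a factor of order $\rho^2$. For $\omega\le1$, the standard bound (17) below and the trivial bound $\mathcal E_\mu\le\omega$ already match $L_{\rm clu}$.

The next theorem shows that the second step in (5) is needed.

**Theorem 4** (Exact loss of PCA). *Let $\beta=d/N\in(0,1)$. If $\gamma\to\infty$, then*

$$
\mathbb E_\mu\big[\mathcal E_\mu(\operatorname{sign}\langle v_{\rm PCA},\cdot\rangle)\big]\sim e^{\beta/2}\,\mathcal E^*_{\rm clu}.
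$$

### 4.3 Comparison with the In-Sample Clustering Error

The works [1, 4, 11] measure error on the observed points. Let $X_i=y_i\mu+Z_i$ for $i=0,\dots,n$, with independent standard Gaussian vectors $Z_i$. Define

$$
\Psi=\inf_{\hat y}\ \sup_{\|\mu\|\ge\omega,\ y\in\{\pm1\}^{n+1}}\ \mathbb E\min_{s=\pm1}\frac{\#\{i:s\hat y_i\ne y_i\}}{n+1}.
$$

Theorems 2 and 5 of [11] give $\log\Psi\sim-\gamma/2$ as $n,\gamma\to\infty$. Under the same condition we determine $\Psi$ itself.

**Theorem 5** (Exact in-sample error). *If $\gamma\to\infty$, then $\Psi\sim Q(\sqrt\Gamma)$. A polynomial-time leave-one-out version of (5) attains this value.*

## 5 Conclusion

One formula gives the minimax excess risk of classification at every separation. It gives that of clustering whenever vanishing error is achievable.

For bounded $\gamma$ we determine the clustering risk only up to constants. The supervised and unsupervised limits can differ there [7]. Our upper bounds use the symmetry of the two means, as in the minimax problem behind (1). We do not treat an unknown midpoint, general covariances or sparsity.

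# Detailed Proofs

## A Classification

### A.1 Preliminaries

Let $0\le y\le x$ with $x>0$, and put $\Delta=x^2-y^2$. Comparing $\int_y^x\phi$ with $x^{-1}\int_y^xs\phi(s)\,ds$ and with $(x-y)\phi(y)$ gives

$$
\frac{\phi(x)}x(e^{\Delta/2}-1)\le Q(y)-Q(x)\le\frac{\phi(x)}x\Delta e^{\Delta/2}\le\frac{\phi(x)}xe^{\Delta}. \tag{6}
$$

We use standard facts about the scaled Mills ratio $M(x)=e^{x^2/2}Q(x)$ on $[0,\infty)$. It decreases, $xM(x)$ increases, $\log M$ is 1-Lipschitz, and $M(x)\asymp1/(1+x)$. Since $M$ decreases,

$$
Q(y)-Q(x)\ge(1-e^{-\Delta/2})Q(y)\gtrsim\min\{1,\Delta\}Q(y). \tag{7}
$$

In particular,

$$
\mathcal T\ge\frac{\Lambda\phi(\omega)}{2\omega},\qquad \mathcal T\gtrsim\min\{1,\Lambda\}\,Q(\sqrt\Gamma). \tag{8}
$$

*Proof of (4).* The objective in (3) lies between $B(t)=\omega^2(1-t\sqrt n)^2+dt^2$ and $B(t)/(1-t^2)$. The minimum of $B$ is $\omega^2d/N=\omega^2-\gamma$, attained at $t=\sqrt n\omega^2/N\le n^{-1/2}$. Hence

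$$
\frac{\omega^2d}N\le\Lambda\le\frac n{n-1}\,\frac{\omega^2d}N.
$$

Also $\Gamma\ge\{2t\sqrt n\omega^2-(N+\omega^2)t^2\}/(1-t^2)$ for every admissible $t$. Taking $t=\sqrt n\omega^2/(N+\omega^2)$ gives $\Gamma\ge n\gamma/(n+1)$. These inequalities imply (4). □

Write $W=\sqrt n\mu+g$, where $g$ is standard Gaussian, and set

$$
g_1=\frac{\langle g,\mu\rangle}\omega,\qquad w=\frac W{\|W\|},\qquad a=\langle\mu,w\rangle,\qquad r=\sqrt{\omega^2-a^2}.
$$

The number $r$ is the distance from $\mu$ to the line spanned by $W$. That line contains $W/\sqrt n$, so

$$
r^2\le\|g\|^2/n. \tag{9}
$$

### A.2 Lower and Upper Bounds

*Proof of Theorem 1.*

**Step 1: the minimax rule.** Give $\mu$ the uniform prior on the sphere of radius $\omega$. The posterior probability that a new point $x$ has label $y$ is proportional to the prior mean of $\exp\langle\mu,\sqrt nW+yx\rangle$. This is an increasing function of $\|\sqrt nW+yx\|$, so Fisher's rule is Bayes. Its risk is constant on the sphere, so it is minimax, and

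$$
\mathcal E^*_{\rm cla}=\mathbb EQ(a)-Q(\omega).
$$

**Step 2: the total risk.** We have $\mathbb EQ(a)=\Pr[S\le0]$, where $S=\langle W,YX\rangle$. A Gaussian integral shows that $K(t)=\log\mathbb Ee^{-tS}$ satisfies

$$
2K(t)=\omega^2\frac{(n+1)t^2-2t\sqrt n}{1-t^2}-p\log(1-t^2)
=\omega^2\frac{(1-t\sqrt n)^2}{1-t^2}-\omega^2-p\log(1-t^2).
$$

Since $K'(0)<0<K'(n^{-1/2})$, its minimizer $t_*$ lies in $(0,n^{-1/2})$. Put $\Gamma'=-2K(t_*)$. Comparison with (3) gives $0\le\Gamma-\Gamma'\le2/n$.

On $[0,n^{-1/2}]$ we have $K''=(1+O(1/n))(N+1)$. Taylor's formula for $K(0)-K(t_*)$ therefore gives

$$
\sigma^2:=t_*^2K''(t_*)=(1+O(1/n))\Gamma'.
$$

Tilt the law by the density $e^{-t_*S-K(t_*)}$. Under the tilted law, $F=t_*S$ has mean zero and variance $\sigma^2$. The vectors $A_\pm=(W\pm YX)/\sqrt2$ are then independent Gaussians with covariances $I/(1\pm t_*)$, and $S=(\|A_+\|^2-\|A_-\|^2)/2$. Thus

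$$
F=\sum_{j=1}^{2p}\{\alpha_j(z_j^2-1)+\nu_jz_j\},\qquad|\alpha_j|\le t_*,
$$

with independent standard normal $z_j$.

Gaussian integration by parts gives $\mathbb E[Ff(F)]=\mathbb E[\tau f'(F)]$ for bounded Lipschitz $f$, where $\tau=\sum_j(\alpha_jz_j+\nu_j)(2\alpha_jz_j+\nu_j)$. Moreover,

$$
\mathbb E\tau=\sigma^2,\qquad \operatorname{Var}\tau=\sum_j(8\alpha_j^4+9\alpha_j^2\nu_j^2)\le9t_*^2\sigma^2.
$$

Under this identity, Stein's bound [12, Theorem 3.3.1] states that the total variation distance from $F$ to $\mathcal N(0,\sigma^2)$ is at most $2\mathbb E|\tau-\sigma^2|/\sigma^2$. This is at most $6t_*/\sigma$. Undoing the tilt,

$$
\Pr[S\le0]=e^{-\Gamma'/2}\,\mathbb E_{\rm tilt}[e^F;F\le0]=e^{-\Gamma'/2}\{M(\sigma)+O(t_*/\sigma)\}.
$$

The relative error is $O(t_*(1+\sigma)/\sigma)=O(N^{-1/2}+n^{-1/2})$. The properties of $M$ give $M(\sigma)\sim M(\sqrt{\Gamma'})$ and $Q(\sqrt{\Gamma'})\sim Q(\sqrt\Gamma)$. Hence

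$$
\mathbb EQ(a)\sim Q(\sqrt\Gamma). \tag{10}
$$

By (8), this proves the theorem when $\Lambda\ge1$.

**Step 3: the case $\Lambda\le1$.** Put $\chi=(\|g\|^2-g_1^2)/d$, which has mean one. Since $\|W\|^2/N\to1$ in probability,

$$
r^2=\frac{\omega^2d\chi}{\|W\|^2}=(1+o_P(1))\Lambda\chi,\qquad
\frac a\omega=\frac{\sqrt n\omega+g_1}{\|W\|}=\frac{\sqrt\Gamma}\omega+o_P(1).
$$

Let $U=\omega-a=r^2/(\omega+a)$ and $u=\omega-\sqrt\Gamma=\Lambda/(\omega+\sqrt\Gamma)$. Then $U/u=\chi+o_P(1)$ and $u^2\le\omega u\le\Lambda\le1$. Furthermore,

$$
R:=\frac{Q(a)-Q(\omega)}{\mathcal T}=\frac{\int_0^{U/u}e^{\omega us-u^2s^2/2}\,ds}{\int_0^{1}e^{\omega us-u^2s^2/2}\,ds}.
$$

Every subsequence has a further subsequence on which $d\to\infty$ or $d$ is constant. In the first case $\chi\to1$ in probability, and in the second $\Lambda\to0$. In both cases $R=\chi+o_P(1)$.

It remains to prove uniform integrability. We have $R\le(U/u)e^{\omega U}$ and

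$$
\omega U=\frac{\omega^2}2\Big\|w-\frac\mu\omega\Big\|^2\le2\min\Big\{\omega^2,\frac{\|g\|^2}n\Big\},\qquad
\omega u\ge\frac14\min\Big\{\omega^2,\frac dn\Big\}.
$$

So $U/u\le8(1+\|g\|^2/d)$ has a bounded fourth moment. The same holds for $e^{\omega U}$, because $\min\{\omega^2,d/n\}\le2$. Thus $R$ is bounded in $L^2$, and $\mathbb ER\to1$. □

*Proof of Corollary 1.* By (4), $L_{\rm cla}\asymp\Lambda\phi(\omega)/\omega$. The first claim follows from (6).

For the second claim, $\Lambda=o(n)$, so (4) gives $\gamma-\Gamma=o(k)$, where $k=\min\{1,\gamma,\omega^2-\gamma\}$. Write $\mathcal T=\int_\Gamma^{\omega^2}\phi(\sqrt q)/(2\sqrt q)\,dq$. The integrand varies by a bounded factor on $[\Gamma,\gamma+k]$, so the contribution of $[\Gamma,\gamma]$ is $o(\mathcal T)$. □

## B Clustering

Throughout this appendix $\omega\ge1$. Thus $N\ge n$ and $\Lambda\ge1/(2n)$. Define the event $\mathcal A=\{r^2\le p/\sqrt n\}$.

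**Lemma 2** (Negligible events). *We have $\Pr[\mathcal A]\to1$ and*

$$
\frac{\phi(\omega)}\omega\,\mathbb E[e^{2r^2};\mathcal A^c]=o(\mathcal T),\qquad
\mathbb E[Q(|a|)-Q(\omega);\mathcal A]\sim\mathcal T. \tag{11}
$$

*If $\gamma\ge1$, then $e^{-kn\gamma}=o(\mathcal T)$ for every fixed $k>0$.*

*Proof.* By (9), $\|g\|^2>p\sqrt n$ on $\mathcal A^c$. For $n\ge16$,

$$
\mathbb E[e^{2r^2};\mathcal A^c]\le e^{-p\sqrt n/8}\,\mathbb Ee^{\|g\|^2/4}=e^{-p\sqrt n/8}\,2^{p/2}=o(1/n).
$$

Since $\mathcal T\ge\phi(\omega)/(4n\omega)$ by (8), the first two claims follow.

By (6), it follows also that $\mathbb E[Q(|a|)-Q(\omega);\mathcal A^c]=o(\mathcal T)$. Next,

$$
0\le\mathbb E[Q(a)-Q(|a|)]\le\Pr[a<0]=Q(\sqrt n\omega)\le e^{-(n-1)/2}\frac{\phi(\omega)}\omega=o(\mathcal T).
$$

Theorem 1 now gives the second part of (11). Finally, (8) gives $\mathcal T\gtrsim Q(\sqrt\gamma)/n\gtrsim e^{-\gamma}/n$, which proves the last claim. □

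### B.1 Lower Bound

*Proof of Lemma 1.* The classification error of a fixed rule is $e(\mu)=\mathbb Ef(\mu+Z)$, where

$$
f(x)=\tfrac12\mathbf 1\{\mathsf C(x)=-1\}+\tfrac12\mathbf 1\{\mathsf C(-x)=1\}\in[0,1].
$$

Since $\nabla e=\mathbb E[Z(f(\mu+Z)-e)]$, the Cauchy–Schwarz inequality gives

$$
\|\nabla e\|^2\le e(1-e)\le\tfrac14. \tag{12}
$$

Let $q=Q(|a|)$ and $\bar e=\mathbb E_\xi e(\mu)$. Because $\xi$ is symmetric, after averaging over $\xi$ the component of $X$ in $w^\perp$ is independent of $(Y,\langle w,X\rangle)$. The Bayes error of the averaged problem is therefore $q$. Applying this to $\mathsf C$ and $-\mathsf C$ gives $q\le\bar e\le1-q$.

Suppose $r\le1/4$, so that $a^2\ge15/16$ and $q\le1/4$. If $e-1/2$ does not change sign on the support of $\mu$, then $\tilde e=\min\{\bar e,1-\bar e\}\ge q$. Otherwise, since the support has diameter $2r$, (12) gives $|e-1/2|\le r$ on all of it. Then $\tilde e\ge1/4\ge q$.

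Now let $p\ge3$ and $\kappa=r^2/(p-2)$. The Poincaré inequality on a sphere of radius $r$ in $\mathbb R^{p-1}$ states that $\operatorname{Var}e\le\kappa\,\mathbb E\|\nabla e\|^2$. By (12) and Jensen's inequality,

$$
q(1-q)\le\bar e(1-\bar e)=\mathbb E[e(1-e)]+\operatorname{Var}e\le(1+\kappa)\,\mathbb E[e(1-e)]\le(1+\kappa)\,\tilde e(1-\tilde e).
$$

If $\tilde e<q$, this implies $(q-\tilde e)(1-q-\tilde e)\le\kappa q$. Since $q\le1/2$, we also have $1-q-\tilde e\ge(q-\tilde e)/(2q)$. Hence $(q-\tilde e)^2\le2\kappa q^2$. □

*Proof of Theorem 2.* Give $\mu$ the uniform prior on the sphere. Condition on the labeled training sample, on any randomness used by the procedure, and on $a$. Given the sample, the posterior density of $\mu$ is proportional to $e^{\sqrt n\|W\|a}$. So given $a$ as well, $\mu$ has the law described in Lemma 1.

If $r\le1/4$, the conditional excess risk is at least $Q(|a|)-Q(\omega)$.

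Suppose instead that $r>1/4$ and $\mathcal A$ holds. Then $p>\sqrt n/16$, so $r^2/(p-2)\le2/\sqrt n$ for large $n$. Also $Q(|a|)\lesssim Q(|a|)-Q(\omega)$ by (7). Lemma 1 bounds the conditional excess risk below by

$$
(1-O(n^{-1/4}))\,(Q(|a|)-Q(\omega)).
$$

On $\mathcal A^c$ the excess risk is nonnegative. Taking expectations and using (11) finishes the proof. □

### B.2 Upper Bound

Fix the label vector $y\in\{\pm1\}^n$. All estimates below hold for every $y$.

Let $\mathbf X$ be the $n\times p$ data matrix, and let the columns of $P$ be an orthonormal basis of $y^\perp$. Then

$$
\mathbf X=yW^T/\sqrt n+PH,
$$

where $H$ is an $(n-1)\times p$ standard Gaussian matrix independent of $W$. Put $h=Hw$, and let $H_\perp$ be the restriction of $H$ to $w^\perp$. Given $W$, these two are independent and standard Gaussian.

Let $v$ denote either $\hat v$ or $v_{\rm PCA}$, with its sign chosen so that $\cos\psi=\langle v,w\rangle\ge0$. Its clustering error is $Q(|b|)$, where $b=\langle\mu,v\rangle$. Orthogonal maps of $\mathbb R^p$ that fix $W$ preserve the conditional law of the data, and they map $v$ accordingly. Therefore

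$$
b=a\cos\psi+r\eta\sin\psi, \tag{13}
$$

where, given $W$, the variable $\eta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^d$. The even moments of $\sqrt d\,\eta$ are at most those of a standard normal variable.

Fix $\delta\in(0,1/20]$ and suppose $\gamma\ge16/\delta^2$. Put

$$
\ell=\delta\sqrt{n\gamma}=\frac{\delta n\omega^2}{\sqrt N},\qquad\text{so that}\qquad4\sqrt n\le\ell\le\delta\sqrt n\,\omega\le\delta\sqrt N.
$$

Let $\mathcal G$ be the event that

$$
\big|\|W\|-\sqrt N\big|\le\ell,\qquad|g_1|\le\ell,\qquad\|h\|\le\ell,\qquad\|H\|\le\sqrt d+\ell,
$$

and, when $p>n$, that the smallest singular value $s_{\min}(H)$ is at least $\sqrt d-\ell$.

We have $\sqrt N\le\mathbb E\|W\|\le\sqrt{N+1}$. By [6], $\mathbb E\|H\|\le\sqrt p+\sqrt n$, and $\mathbb Es_{\min}(H)\ge\sqrt p-\sqrt n$ when $p>n$. Gaussian concentration for 1-Lipschitz functions and Lemma 2 give

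$$
\Pr[\mathcal G^c]\le7e^{-\ell^2/8}=o(\mathcal T). \tag{14}
$$

On $\mathcal G$ we have $a=(1+O(\delta))\sqrt\gamma$, with $\sqrt{\gamma/2}\le a\le\sqrt{2\gamma}$. We also have

$$
\|W\|^2-\|H\|^2\ge n\omega^2-4\ell\sqrt N\ge\tfrac45n\omega^2,\qquad
\frac{\|W\|}{\|W\|^2-\|H\|^2}\le\frac2{\sqrt{n\gamma}}. \tag{15}
$$

**Lemma 3** (Angle to the supervised direction). *Let $V=a^2\sin^2\psi\,\mathbf 1_{\mathcal G}$. For both choices of $v$, we have $\sin\psi\le1/2$ on $\mathcal G$ and $\mathbb E[e^{4V}\mid W]\lesssim1$. For $v=\hat v$,*

$$
\mathbb E[V^2\mid W]^{1/2}\lesssim\varepsilon:=\begin{cases}\Lambda/\gamma,&p\le n,\\ \gamma^{-1/2},&p>n.\end{cases}
$$

*Proof.* We work on $\mathcal G$. Let $\lambda\ge\|W\|^2$ be the top eigenvalue of $\mathbf X^T\mathbf X=WW^T+H^TH$.

**Case $p\le n$.** Projecting the eigenvalue equation onto $w^\perp$ gives $(\lambda-H_\perp^TH_\perp)v_\perp=\cos\psi\,H_\perp^Th$. Given $W$, we can write $\|H_\perp^Th\|^2=\chi_1\chi_2$, where $\chi_1,\chi_2$ are independent chi-square variables with $n-1$ and $d$ degrees of freedom. By (15),

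$$
\sin\psi\le\frac{\|H_\perp^Th\|}{\|W\|^2-\|H\|^2}\le\min\Big\{2\delta,\ \frac{2\sqrt{\chi_1\chi_2}}{n\omega^2}\Big\}.
$$

Thus $V\le\omega^2\sin\psi\le(\chi_1+\chi_2)/n$, which bounds the exponential moment. Also $V\le4\chi_1\chi_2/(n^2\omega^2)$, whose $L^2$ norm is $O(d/(n\omega^2))=O(\Lambda/\gamma)$.

**Case $p>n$.** Write the leading left singular vector of $\mathbf X$ as

$$
\hat u=\cos\theta\,y/\sqrt n+\sin\theta\,P\zeta,\qquad\|\zeta\|=1,\quad0\le\theta\le\pi/2.
$$

The eigenvalue equation for $\mathbf X\mathbf X^T$ and (15) give

$$
\tan\theta\;\zeta=\|W\|(\lambda-HH^T)^{-1}h,\qquad\tan\theta\le\frac{2\|h\|}{\sqrt{n\gamma}}\le2\delta. \tag{16}
$$

If $z\in\mathbb R^n$ makes an acute angle $\theta_z$ with $y$, then $\mathbf X^Tz$ is proportional to $W+\tan\theta_z\,H^T\zeta'$ for a unit vector $\zeta'$. Since $\|H\|\le\|W\|$, the sine of its angle with $W$ is at most $\tan\theta_z$. For $v_{\rm PCA}$ take $z=\hat u$, which gives $\sin\psi\le\tan\theta$.

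For $\hat v$ take $z=\operatorname{sign}\hat u$, and let $f$ be the fraction of indices with $z_i\ne y_i$. Each such index satisfies $\sqrt n\tan\theta\,|(P\zeta)_i|\ge1$. Summing second and fourth powers,

$$
f\le\tan^2\theta\le0.01,\qquad f\le n\tan^4\theta\sum_i(P\zeta)_i^4.
$$

Since $\cos\theta_z=1-2f$, we get $\sin^2\psi\le5f$.

For both choices of $v$, it follows that $\sin\psi\le1/2$ and $V\le40\|h\|^2/n$. This bounds the exponential moment.

Replacing $H$ by $RH$, with $R$ orthogonal, rotates $\zeta$ and leaves $W$, $\theta$ and $\mathcal G$ unchanged. So $\zeta$ is uniform and independent of $(W,\theta,\mathbf 1_{\mathcal G})$, and $\mathbb E[n\sum_i(P\zeta)_i^4]\lesssim1$. For $\hat v$, multiplying the two bounds on $f$ and using (16) gives

$$
\mathbb E[V^2\mid W]\lesssim\gamma^2\,\mathbb E[\tan^6\theta\,\mathbf 1_{\mathcal G}\mid W]\lesssim1/\gamma.\qquad\square
$$

*Proof of Theorem 3.* Take $\delta=1/20$ and $\gamma_0=16/\delta^2$.

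**Step 1: $\gamma\le\gamma_0$.** It suffices to bound the excess risk by $O(\mathcal T)$. If $p>n$, then $\Lambda\ge1/2$, so $\mathcal T\gtrsim1$ by (8) and there is nothing to prove.

If $p\le n$, then $\omega^2\le2\gamma_0$, and $\mathcal T\gtrsim p/n$ by (8). Let $\hat\Sigma=\mathbf X^T\mathbf X/n$ and $\Sigma=I+\mu\mu^T$. The Davis–Kahan inequality [17, Theorem 4.5.5] gives $\sin\angle(v_{\rm PCA},\mu)\le2\|\hat\Sigma-\Sigma\|/\omega^2$. For bounded $\omega$ and $p\le n$, sub-Gaussian covariance concentration [17, Sections 4.6–4.7] gives $\mathbb E\|\hat\Sigma-\Sigma\|^2\lesssim p/n$. Hence

$$
\mathbb E[Q(|b|)-Q(\omega)]\le\mathbb E[\omega-|b|]\le\omega\,\mathbb E\sin^2\angle(v_{\rm PCA},\mu)\lesssim\frac p{n\omega^3}. \tag{17}
$$

This is $O(\mathcal T)$. Inequality (17) itself also holds for $\omega<1$.

**Step 2: $\gamma\ge\gamma_0$.** On $\mathcal G$, equation (13) gives

$$
a^2-b^2\le\Xi:=V+2\sqrt V\,r|\eta|\le2V+r^2\eta^2.
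$$

In particular $\omega^2-b^2\le2r^2+2V$, so (6) gives $Q(|b|)-Q(\omega)\le\omega^{-1}\phi(\omega)e^{2r^2+2V}$. By Lemmas 2 and 3, the event $\mathcal G\cap\mathcal A^c$ contributes $o(\mathcal T)$ to the excess risk. By (14), so does $\mathcal G^c$. With (11), this yields, for both choices of $v$,

$$
\mathbb E[Q(|b|)-Q(\omega)]=(1+o(1))\mathcal T+\mathbb E[Q(|b|)-Q(a);\mathcal G\cap\mathcal A]. \tag{18}
$$

On $\mathcal G$ we have $a\ge1$, so (6) gives

$$
Q(|b|)-Q(a)\lesssim Q(a)\,\Xi e^{\Xi/2}. \tag{19}
$$

On $\mathcal A$ we have $r^2/d\le2/\sqrt n$, and therefore $\mathbb E[e^{2r^2\eta^2}\mid W]\le(1-4r^2/d)^{-1/2}\lesssim1$. Lemma 3 and the Cauchy–Schwarz inequality then give $\mathbb E[e^\Xi\mid W]\lesssim1$ on $\mathcal A$. For $v=\hat v$ they also give

$$
\mathbb E[\Xi^2\mid W]^{1/2}\lesssim\varepsilon+\sqrt{\varepsilon r^2/d}.
$$

By the Cauchy–Schwarz inequality again, the last term of (18) is at most a constant times

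$$
\mathbb E\Big[Q(|a|)\big(\varepsilon+\sqrt{\varepsilon r^2/d}\big);\mathcal A\Big]. \tag{20}
$$

If $p>n$, then $\Lambda\ge1/2$, so $\mathbb EQ(|a|)\lesssim\mathcal T$ by (8) and (10). Thus (20) is $O((\gamma^{-1/2}+n^{-1/4})\mathcal T)$.

If $p\le n$, then $\Lambda\le1$, and on $\mathcal A$,

$$
\varepsilon+\sqrt{\varepsilon r^2/d}\lesssim\gamma^{-1/2}\big(\Lambda+\min\{1,r^2\}\big).
$$

By (8) and (10), $\Lambda\,\mathbb EQ(|a|)\lesssim\mathcal T$. By (7) and (11), $\mathbb E[Q(|a|)\min\{1,r^2\};\mathcal A]\lesssim\mathcal T$. Thus (20) is $O(\gamma^{-1/2}\mathcal T)$. □

*Proof of Theorem 4.* If $p\le n$, then $\beta\le\omega^{-2}\to0$ and $v_{\rm PCA}=\hat v$. Its risk is constant on the sphere, so Theorems 2 and 3 give the claim.

Let $p>n$, so that $\mathcal T\asymp Q(\sqrt\Gamma)$, and fix a small $\delta$. On $\mathcal G$:

- $\|W\|^2=N+O(\delta n\omega^2)$;
- every eigenvalue of $HH^T$ is $d+O(\delta n\omega^2)$;
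- $\|HW\|=O(\delta n\omega^2)$.

Weyl's inequality for $\mathbf X\mathbf X^T$ gives $\lambda=N+O(\delta n\omega^2)$. By (16),

$$
\tan^2\theta=(1+O(\delta))\frac{\|h\|^2}{n\gamma}.
$$

The vector $v_{\rm PCA}$ is proportional to $W+\tan\theta\,H^T\zeta$, which has squared norm $(1+O(\delta))N$. Its component orthogonal to $W$ has squared norm

$$
\tan^2\theta\,\big(\|H^T\zeta\|^2-\langle h,\zeta\rangle^2\big)=\tan^2\theta\,(\beta+O(\delta))N.
$$

Hence $V=(\beta+O(\delta))\|h\|^2/n$ on $\mathcal G$.

Condition on any $W$ that satisfies $\mathcal A$ and the two conditions on $W$ in $\mathcal G$. Uniformly in such $W$, we have $\Pr[\mathcal G\mid W]\to1$, while $\|h\|^2/n\to1$ and $r\eta\to0$ in probability. By (13), $a^2-b^2=\beta+O(\delta)+o_P(1)$. Since $a\to\infty$, also $a-|b|=o_P(1)$. Therefore

$$
\frac{Q(|b|)}{Q(a)}=e^{(a^2-b^2)/2}\,\frac{M(|b|)}{M(a)}=e^{\beta/2}+O(\delta)+o_P(1).
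$$

On $\mathcal G$ this ratio is conditionally uniformly integrable, by (19) and the bound $\mathbb E[e^\Xi\mid W]\lesssim1$. Lemma 2 and (14) give $\mathbb E[Q(a);\mathcal G\cap\mathcal A]\sim Q(\sqrt\Gamma)$. So the last term of (18) equals

$$
\big(e^{\beta/2}-1+O(\delta)+o(1)\big)\big(\mathcal T+Q(\omega)\big).
$$

Finally $\beta\le\Lambda/\omega^2$, so (8) gives $\beta Q(\omega)\le2\mathcal T/\omega^2=o(\mathcal T)$. The excess risk is thus $(e^{\beta/2}+O(\delta)+o(1))\mathcal T$. Let $\delta\to0$ and apply Corollary 2. □

### B.3 In-Sample Error

*Proof of Theorem 5.*

**Lower bound.** Give $y$ the uniform prior, and independently give $\mu$ the uniform prior on the sphere of radius $\omega$. For an estimator $\hat y$ let $J=\sum_j\hat y_jy_j$. Its loss is $\frac12(1-|J|/(n+1))$.

Let $\pi(x)=\max\{-1,\min\{1,x/\sqrt n\}\}$. Predict $y_i$ by $\hat y_i$ times a random sign with mean $\pi(J-\hat y_iy_i)$. This predictor uses only the features and the other $n$ labels. By Step 1 of the proof of Theorem 1, its error probability is at least $\mathbb EQ(a)$.

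Given all features and labels, the average error probability of these $n+1$ predictors is

$$
\frac12\Big(1-\frac1{n+1}\sum_i\hat y_iy_i\,\pi(J-\hat y_iy_i)\Big).
$$

If $|J|\ge\sqrt n+1$, this equals the loss. Otherwise the loss is $\frac12-O(n^{-1/2})$. In that case the display is at most $\frac12(1+n^{-1/2})$, because $\pi$ is $n^{-1/2}$-Lipschitz and $J\pi(J)\ge0$. In both cases the display is at most $1+O(n^{-1/2})$ times the loss. By (10), $\Psi\ge(1-o(1))Q(\sqrt\Gamma)$.

**Upper bound.** Let $\hat v_i$ be the direction (5) computed without $X_i$. Choose its sign so that $\langle\hat v_i,\hat v_0\rangle\ge0$, and set $\hat y_i=\operatorname{sign}\langle\hat v_i,X_i\rangle$.

Both $\gamma$ and $\Gamma$ are nondecreasing in $\omega$. For $\Gamma$, this holds because $(1-t\sqrt n)^2\le1-t^2$ on the range of $t$ in (3). Since our estimates are uniform, it suffices to treat $\|\mu\|=\omega$.

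Let $W_i$, $\mathcal G_i$ and $v_i$ be the objects of Section B.2 for the sample without $X_i$, with $\delta=1/20$. Thus $v_i=\pm\hat v_i$ is oriented toward $W_i$. Write $\hat v_0=sv_0$ with $s=\pm1$.

By (14) and Gaussian concentration, the event

$$
\mathcal G_i\cap\mathcal G_0\cap\{\|X_i\|\le2\sqrt N,\ \|X_0\|\le2\sqrt N\}
$$

has probability $1-O(e^{-cn\gamma})$. On it $\|W_i-W_0\|\le4\sqrt{N/n}$, so the angle between $W_i$ and $W_0$ is $o(1)$. By Lemma 3, the angle between $v_i$ and $v_0$ is then at most $\pi/3+o(1)$. Hence $\hat v_i=sv_i$ on this event.

Since $v_i$ is independent of $X_i$,

$$
\Pr[s\hat y_i\ne y_i]\le\mathbb EQ(b)+O(e^{-cn\gamma})\le\mathbb EQ(|b|)+\Pr[b<0]+O(e^{-cn\gamma}).
$$

On $\mathcal G$, by (13) and Lemma 3, $b<0$ requires $r^2\eta^2\ge a^2\ge\gamma/2$. By (9),

$$
nr^2\eta^2\le g_1^2+(\|g\|^2-g_1^2)\eta^2.
$$

Because $\eta$ is independent of $g$, the right side is chi-square with two degrees of freedom. Hence $\Pr[b<0]\le e^{-n\gamma/4}+\Pr[\mathcal G^c]$.

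Theorem 3 and Lemma 2 now give $\Pr[s\hat y_i\ne y_i]\le(1+o(1))Q(\sqrt\Gamma)$, uniformly in $i$ and $y$. Averaging over $i$ completes the proof. □
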